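# The Complexity of Learning Unions of Rectangles with Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-independent learning of unions of $k$ axis-aligned rectangles in $d$ dimensions when each label is flipped with an unknown probability $\eta(x)\le\eta<1/2$. Diakonikolas, Impagliazzo, Kane, Lei, Sorrell and Tzamos used boosting to reach error $\eta+\epsilon$ from $d^{O(k)}$ samples in time $d^{O(k^2)}$. Known lower bounds for this guarantee had the form $d^{\Omega(\log k)}$.

We show that in the statistical query model the exponent is exactly $k$. For all fixed $k\ge2$ and $\eta\in(0,1/2)$, and a small constant $\epsilon$, polynomially many queries require sample size $\tilde\Omega(d^k)$. This holds even on the Boolean cube, where $O(d^k)$ suffices. Under the noisy XOR assumption, every polynomial-time learner that tolerates all noise rates needs $d^{\lfloor k/2\rfloor-o(1)}$ samples. We also reduce the running time over $\mathbb R^d$ to $(kd)^{O(k)}\mathrm{poly}(1/\epsilon)$.

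## 1 Introduction

### 1.1 Background and Motivation

A *rectangle* in $\mathbb R^d$ is an intersection of at most $2d$ constraints of the form $x_j<t$ or $x_j>t$. On the Boolean cube, a union of $k$ rectangles is a $k$-term DNF. The classical way to learn this class is to rewrite the target as a $k$-CNF, which costs about $d^k$ samples [PV88]. We ask whether this cost is necessary in the following noise model.

**Definition 1.1 (Learning with Massart Noise).** Let $f$ be an unknown $\pm1$-valued target. An example $(x,y)$ consists of a point $x$ from an unknown distribution and a label $y$. The label equals $-f(x)$ with probability $\eta(x)\le\eta<1/2$, and $f(x)$ otherwise. The learner knows the bound $\eta$ but not the function $\eta(x)$. The *error* of a hypothesis $h$ is $\Pr[h(x)\ne y]$.

**Massart Boosting and Rectangles.** Diakonikolas et al. [DIK+21] showed how to boost a Massart weak learner to error $\eta+\epsilon$, and proved that black-box boosters cannot go below $\eta$. Their application was a learner for unions of $k$ rectangles. It draws $kd^{O(k)}\mathrm{poly}(1/\epsilon,1/\eta)$ samples and runs in time $(kd^k/\epsilon)^{O(k)}\mathrm{poly}(1/\eta)$ [DIK+21, Theorem 1.5].

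The exponent comes from their weak learner, whose advantage is about $d^{-k}$. A better weak learner would immediately improve the result, and their black-box lower bound does not rule one out. There is much room for such an improvement. Information-theoretically, $\tilde O(kd/\epsilon^2)$ samples suffice. The standard computational lower bound embeds a parity of about $\log k$ variables and gives only $d^{\Omega(\log k)}$ [BFJ+94]. This leads to the following question:

> *Can unions of $k$ rectangles be learned to error $\eta+\epsilon$ under Massart noise at cost $d^{o(k)}$, allowing any dependence on $k$, $\eta$ and $\epsilon$?*

We show that they cannot. The answer is unconditional for statistical query (SQ) algorithms, and rests on the hardness of noisy XOR for general algorithms.

### 1.2 Our Results

We use the version of the SQ model [Kea98] in which each answer is about as accurate as an average of $m$ samples [FGR+17].

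**Definition 1.2 (SQ Algorithm).** A *$(q,m)$-algorithm* makes at most $q$ adaptive queries $g(x,y)\in[0,1]$. A query with mean $\mu$ may be answered by any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$. The algorithm must succeed with probability at least $2/3$ against every valid oracle. Its running time and hypothesis are unrestricted.

**Theorem 1.3 (Main Result).** *There is an absolute constant $C$ such that the following holds. Let $k,q\ge2$, $0<\zeta\le\eta<1/2$ and $0<\epsilon\le\min\{\zeta,1-2\eta\}\,k^{-Ck}$. If a $(q,m)$-algorithm with $m\ge\epsilon^{-2}$ learns unions of $k$ rectangles to error $\eta+\epsilon$ under Massart noise, then*
$$m\ \ge\ \left(\frac{d}{k^{C}\log q}\right)^{k}.$$
*This holds even if the target is a monotone read-once $k$-term DNF on $\{0,1\}^d$ and $\eta(x)\in[\eta-\zeta,\eta]$ for all $x$.*

The theorem applies at every positive noise rate, and the noise may be arbitrarily close to random classification noise (RCN). For fixed $k$, even $2^{d^{0.01}}$ queries need $m=\Omega(d^{0.99k})$. The next result shows that the exponent cannot be raised.

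**Theorem 1.4 (Matching Algorithm).** *Unions of $k$ rectangles can be learned to error $\eta+\epsilon$ under Massart noise*

1. *on $\{0,1\}^d$, by a $(q,m)$-algorithm with $q=O((2d)^{2k}/\epsilon)$ and $m=O((2d)^k/\epsilon^3)$;*
2. *on $\mathbb R^d$, with $(kd)^{O(k)}\mathrm{poly}(1/\epsilon)$ samples and time.*

Thus, for fixed $k$ and $\eta$ and a small constant $\epsilon$, the optimal sample size with polynomially many queries on the cube is $\tilde\Theta(d^k)$. Letting $k$ grow gives an exponential lower bound for DNF learners that are polynomial in $1/\epsilon$.

**Corollary 1.5.** *For all fixed $\eta\in(0,1/2)$ and $c>0$ there is $b>0$ such that no SQ algorithm with $q,m\le 2^{d^{b}}\epsilon^{-c}$ learns monotone read-once DNF to error $\eta+\epsilon$ under Massart noise for all $d$ and $\epsilon$.*

**Application: Lower Bounds for Weak Learners.** Following [DIK+21], an *$(\alpha,\gamma)$-weak learner* reaches error at most $1/2-\gamma$ with probability $2/3$ whenever $\eta<1/2-\alpha$. A learner with error $\eta+\epsilon$ for all $\eta$ is a weak learner with $\gamma=\alpha/2$, so the next bounds apply to it as well.

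**Theorem 1.6.** *For every $k\ge2$ there is $\alpha>0$ such that the following hold for $(\alpha,\gamma)$-weak learners for unions of $k$ rectangles.*

1. *A $(q,m)$-algorithm with $m\ge\gamma^{-2}$ needs $(q+1)m\ge(d/k^{O(1)})^k$, even under the uniform distribution on the cube.*
2. *Under the noisy XOR assumption (Assumption 5.3), no polynomial-time weak learner uses $m$ samples with $m+\gamma^{-2}\le d^{\lfloor k/2\rfloor-\delta}$, for any constant $\delta>0$.*

Part 1 separates Massart noise from RCN. Under the uniform distribution with RCN, the low-degree algorithm reaches error $\eta+(1-2\eta)/10$ at cost $d^{O(\log k)}\mathrm{poly}(1/(1-2\eta))$ [OD14, Chapters 3–4; Kea98]. Letting the flip probabilities vary raises the exponent from $O(\log k)$ to $k$.

Two limitations should be noted. First, our $\epsilon$ and $\alpha$ do not depend on $d$, but they are at least exponentially small in $k$. Under the uniform distribution this is unavoidable (Section 5.1). Second, we claim the exact exponent $k$ only for SQ algorithms. Spectral methods solve planted problems of the kind we use from about $d^{k/2}$ samples [FPV18].

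### 1.3 Overview of Techniques

**Lower Bound Approach.** An OR of $k$ large disjoint ANDs is not the sign of any polynomial of degree less than $k$ [MP69]. By duality, there is a distribution under which the label is uncorrelated with all such polynomials. This alone does not defeat an SQ learner, because the unlabeled distribution may reveal the target.

We use the noise to close this leak. We give the dual solution a small total mass and place the remaining mass on negative examples whose labels are flipped with probability exactly $\eta$. These examples have two useful properties. We can choose their positions to restore all low-degree moments of the marginal. And every hypothesis errs on at least an $\eta$ fraction of them, so they give the learner no slack toward error $\eta+\epsilon$.

We must also prevent the constant hypothesis $-1$ from succeeding. So the dual solution has to push the frequency of positive labels above $\eta$ without creating any low-degree correlation. For this we prove a robust form of the Minsky–Papert bound, with no loss in the degree: *every* vector of moments of degree less than $k$ is realized by a signed measure of controlled norm that agrees in sign with the target. A planted encoding and hypercontractivity then give the SQ bound.

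**Algorithm.** We greedily remove boxes on which the label is negative with probability about $1-\eta$ or more. Over $\mathbb R^d$, dyadic boxes suffice, which avoids enumerating all $k$-tuples of thresholds.

### 1.4 Comparison with Prior Work

To our knowledge, no earlier lower bound for error $\eta+\epsilon$ had an exponent growing faster than $\log k$. In the noiseless setting, the parity bound of [BFJ+94] is complemented by conditional hardness results [DS16, DV21, Var26]. None of them gives an exponent linear in the number of terms. Patel [Pat26] recently showed that certain read-once DNFs have noiseless SQ complexity far below their dimension complexity. So, without noise, lower bounds on threshold representations need not imply SQ hardness.

For Massart noise, Chen et al. [CKMY20] proved SQ hardness of learning a single conjunction to error $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}=\mathbb E[\eta(x)]$. The halfspace lower bounds of [DK22, NT22] concern errors below $\eta$. For both classes, error $\eta+\epsilon$ is achievable in polynomial time [DGT19]. These lower bounds use moment matching, as does [DKK+22], which also studies sign-matching polynomials.

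Several of our tools are borrowed.

- The quadratic curve in Lemma 4.2 is due to Minsky and Papert [MP69]. The lemma is a quantitative bound on the *weak degree* of [ABFR94]. Its closest relative is the smooth dual solution of Razborov and Sherstov [RS10], which gives degree $\Omega(k)$ with smaller ANDs.
- The moment correction in Lemma 4.4 is in the spirit of [AGM03].
- The planted encoding and its analysis follow [FPV18]; see also [DV21].
- Section 5.1 uses the pattern matrix calculation of [She11], and Section 5.2 uses the collision step of [BKW03].
- The algorithm combines the covering by negative boxes from [DIK+21] with the peeling strategy of [DGT19].

### 1.5 Organization

Section 2 collects notation and standard tools. Section 3 gives the algorithm. Section 4 proves Theorem 1.3 and Corollary 1.5. Section 5 proves the lower bounds for weak learners.

## 2 Preliminaries

### 2.1 Polynomials and Signed Measures

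Polynomials on $\{\pm1\}^n$ are multilinear, $\chi_T(z)=\prod_{j\in T}z_j$, and $U$ is the uniform distribution. For a signed measure $\lambda$, write $\lambda(p)=\sum_z\lambda(z)p(z)$ and $\|\lambda\|_1=\sum_z|\lambda(z)|$. With $k$ fixed, $\lambda\equiv\lambda'$ means that $\lambda(p)=\lambda'(p)$ for every $p$ of degree less than $k$. There are at most $n^k$ monomials of such degree.

We use the hypercontractive inequality [OD14, Chapter 9]: for every polynomial $p$ and every $\rho\ge2$,
$$\|p\|_\rho^2\le\sum_T(\rho-1)^{|T|}\,\hat p(T)^2. \tag{1}$$

### 2.2 Statistical Query Lower Bounds

**Lemma 2.1 (Reference Distribution).** *Let $D_0$ be a distribution in which $y$ is independent of $x$ and $\Pr[y=1]=\pi\le1/2$. Let $D_s$ be a distribution indexed by a random $s$, and put $\Delta_g(s)=\mathbb E_{D_s}g-\mathbb E_{D_0}g$. Suppose that every query $g$ satisfies*
$$\Pr_s\left[\Delta_g(s)^2>\frac{\mathrm{Var}_{D_0}(g)}{2m}\right]\le\frac1{3(q+1)}. \tag{2}$$
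*Then for every $(q,m)$-algorithm there are an $s$ and a valid oracle for $D_s$ such that, with probability at least $2/3$, the output has error at least $\pi-1/\sqrt{8m}$.*

*Proof.* Fix the algorithm's coins and answer each query $g$ by $\mathbb E_{D_0}g$. This determines at most $q$ queries and an output $h$. Add the query $\mathbf 1[h(x)\ne y]$. With probability at least $2/3$ over $s$, all these queries satisfy $\Delta_g^2\le\mathrm{Var}_{D_0}(g)/(2m)$.

Let such a query have means $\mu$ under $D_s$ and $\mu_0$ under $D_0$. Then
$$\mathrm{Var}_{D_0}(g)\le\mu_0(1-\mu_0)\le\mu(1-\mu)+|\Delta_g|.$$
Hence $\Delta_g^2\le\max\{\mu(1-\mu),|\Delta_g|\}/m$, so $\mu_0$ is a valid answer for $D_s$. The added query has $\mu_0\ge\pi$ and variance at most $1/4$, so $h$ has error at least $\pi-1/\sqrt{8m}$ under $D_s$.

To finish, use the oracle that answers $\mu_0$ whenever this is valid, and fix $s$ by averaging over the coins. ∎

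## 3 Learning Algorithm

In this section we prove Theorem 1.4. We obtain error $\eta+5\epsilon$ for $\epsilon\le1/2$; the theorem follows by rescaling $\epsilon$.

### 3.1 Description and Analysis

Call a set *pure* if $f=-1$ on it. The algorithm is given a family $\mathcal B$ of sets and a number $M$ with the following property:

$(\ast)$ Some $M$ or fewer pure members of $\mathcal B$ cover $f^{-1}(-1)$, apart from a set of mass at most $\epsilon$.

**Algorithm 1.** Set $\kappa=\epsilon/M$ and $V=\emptyset$. Repeat the following steps.

1. For each $B\in\mathcal B$, let $a_B=\Pr[x\in B\setminus V]$ and $b_B=\Pr[x\in B\setminus V,\ y=1]$. Obtain estimates $\hat a_B,\hat b_B$ with error at most $\frac\epsilon4\max\{a_B,\kappa\}$.
2. If some $B$ has $\hat a_B\ge\kappa/2$ and $\hat b_B\le(\eta+\epsilon)\hat a_B$, replace $V$ by $V\cup B$ for one such $B$.
3. Otherwise, output the hypothesis that is $-1$ on $V$ and $+1$ elsewhere.

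**Lemma 3.1.** *Under $(\ast)$, Algorithm 1 stops within $4/\kappa+1$ rounds, and its output has error at most $\eta+5\epsilon$.*

*Proof.* A selected set has $a_B\ge\kappa/4$, which bounds the number of rounds. Its two estimates therefore have error at most $\epsilon a_B$, so
$$b_B\le(\eta+\epsilon)(1+\epsilon)a_B+\epsilon a_B\le(\eta+3\epsilon)a_B.$$
The error incurred on $V$ is thus at most $(\eta+3\epsilon)\Pr[V]$.

A pure set with $a_B\ge\kappa$ passes the test, since $\hat a_B\ge(1-\epsilon/4)a_B$ and $\hat b_B\le(\eta+\epsilon/4)a_B$. So at termination the negative points outside $V$ have mass at most $M\kappa+\epsilon=2\epsilon$. The error incurred outside $V$ is at most $\eta(1-\Pr[V])+2\epsilon$. ∎

### 3.2 Proof of Theorem 1.4

A point is negative exactly when it violates some constraint of each of the $k$ rectangles.

**The cube.** Let $\mathcal B$ consist of the conjunctions of $k$ literals, with repetition allowed. Then $(\ast)$ holds with $|\mathcal B|\le M=(2d)^k$. Each round makes at most $2M$ queries. Sample size $m=16/(\epsilon^2\kappa)$ gives the required accuracy. This proves part 1.

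**Real inputs.** Draw $O((kd/\epsilon)\log(kd/\epsilon))$ points. In each coordinate, partition $\mathbb R$ into *cells*: the observed values and the open intervals that they leave. By the $\epsilon$-net theorem for intervals, with probability $0.9$ every open cell in every coordinate has mass at most $\epsilon/(2kd)$.

Pad with empty cells so that each coordinate has $2^\ell=\mathrm{poly}(kd/\epsilon)$ cells. A *dyadic interval* is an aligned run of $2^j$ consecutive cells, for some $0\le j\le\ell$. Let $\mathcal B$ consist of the intersections of $k$ conditions, each placing one coordinate in a dyadic interval. Then $|\mathcal B|\le(2^{\ell+1}d)^k$.

Each of the at most $2kd$ constraints of the target is violated on a half-line. Shrink this half-line to the union of the cells it contains. This loses mass at most $\epsilon/(2kd)$ and leaves a union of at most $\ell+1$ dyadic intervals. Hence $(\ast)$ holds with $M=(2d(\ell+1))^k$.

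In each round, compute the estimates from $O(\log(|\mathcal B|/\kappa)/(\epsilon^2\kappa))$ fresh examples. By Bernstein's inequality and a union bound, all estimates in all rounds are accurate with probability $0.9$. Each example lies in at most $M$ members of $\mathcal B$, which can be listed directly. Members containing no example need not be examined. The total cost is therefore $\mathrm{poly}(M,1/\epsilon)$. Finally, $(\ell+1)^k\le k!\,e^{\ell+1}$ gives $M\le(2kd)^k\,\mathrm{poly}(kd/\epsilon)$. ∎

## 4 Lower Bound for Statistical Query Algorithms

For the rest of the paper, fix $k\ge2$ and set
$$K=1000k^4,\qquad n=kK,\qquad \Gamma=2(3000n)^k=k^{O(k)}.$$
In this section we prove the following detailed form of Theorem 1.3.

**Theorem 4.1 (SQ Lower Bound).** *Let $0<\zeta\le\eta<1/2$ and*
$$0<\epsilon\le\frac{\min\{\zeta,1-2\eta\}}{2\Gamma n^k}. \tag{3}$$
*Put $N=\lfloor d/(2n)\rfloor$ and $\rho=2+\ln(q+1)$. If $\epsilon^{-2}\le m\le(N/\rho)^k/15$, then no $(q,m)$-algorithm learns monotone read-once $k$-term DNF on $\{0,1\}^d$ to error $\eta+\epsilon$, even when $\eta(x)\in[\eta-\zeta,\eta]$ for all $x$.*

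### 4.1 Structural Result

View $z\in\{\pm1\}^n$ as an array with $k$ rows of length $K$, and call an entry equal to $-1$ a *defect*. Let $F(z)=1$ if some row has no defect, and $F(z)=-1$ otherwise.

**Lemma 4.2 (Robust Degree Bound).** *Every polynomial $p$ of degree less than $k$ satisfies*
$$\|p\|_\infty\le\Gamma\max_zF(z)p(z).$$

*Proof.* Let $b=\max\{0,\max_zF(z)p(z)\}$. Then $p\le b$ on $F^{-1}(1)$ and $p\ge-b$ on $F^{-1}(-1)$. It suffices to show $\|p\|_\infty\le\Gamma b$, because this forces $b>0$ unless $p=0$.

Put $\tau=k\exp(-K/(64k^2))$. Since $\ln(2\Gamma k)\le17k+5k\ln k\le14k^2<K/(64k^2)$, we have $\Gamma\tau\le1/2$. Call $z$ *typical* if each row has at least $K/4$ defects. By Hoeffding's inequality, a uniform $z$ is atypical with probability at most $ke^{-K/8}\le\tau$.

Fix a typical $z$, and define nodes $t_j=2k+j$ for $1\le j\le2k-1$. For $t\in[0,4k]$, form a random array $z^{(t)}$ as follows. Keep each defect in row $c$ independently with probability
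$$w_c(t)=(1-t/t_{2c-1})^2\in[0,1],$$
and set all other entries to $+1$. By multilinearity, $\phi(t)=\mathbb E\,p(z^{(t)})$ is a polynomial of degree at most $2k-2$. Also $\phi(0)=p(z)$. We bound $\phi$ at the nodes.

- If $j=2c-1$ is odd, then row $c$ of $z^{(t_j)}$ has no defect. Hence $\phi(t_j)\le b$.
- If $j$ is even, then $w_c(t_j)\ge1/(16k^2)$ for every $c$. So every row keeps a defect, except with probability at most $\tau$. Hence $\phi(t_j)\ge-b-\tau\|p\|_\infty$.

Lagrange interpolation gives
$$\phi(0)=\sum_{j=1}^{2k-1}L_j\,\phi(t_j),\qquad L_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.$$
The coefficient $L_j$ is positive for odd $j$ and negative for even $j$. Moreover,
$$\sum_j|L_j|\le\sum_j\frac{(4k)^{2k-2}}{(j-1)!\,(2k-1-j)!}=\frac{(8k)^{2k-2}}{(2k-2)!}\le e^{8k}\le3000^k.$$
Therefore $p(z)\le3000^k(b+\tau\|p\|_\infty)$. We also have $p(z)\ge-b$, since $F(z)=-1$. Including the atypical points,
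$$\mathbb E_U|p|\le3000^k\,(b+2\tau\|p\|_\infty).$$

The polynomial $p$ has at most $n^k$ Fourier coefficients, each of magnitude at most $\mathbb E_U|p|$. Thus
$$\|p\|_\infty\le\frac{\Gamma b}2+\Gamma\tau\|p\|_\infty\le\frac{\Gamma b}2+\frac{\|p\|_\infty}2.\qquad∎$$

**Corollary 4.3 (Prescribed Moments).** *For every signed measure $\lambda$ with $\|\lambda\|_1\le1$, there is a signed measure $\nu\equiv\lambda$ with $\|\nu\|_1\le\Gamma$ and $F(z)\nu(z)\ge0$ for all $z$.*

*Proof.* Consider the vectors $(\nu(\chi_T))_{|T|<k}$, where $\nu$ ranges over the measures satisfying the norm and sign conditions. They form a compact convex set. If the vector of $\lambda$ lay outside it, separation would give a polynomial $p$ of degree less than $k$ with $\lambda(p)>\nu(p)$ for all such $\nu$. Taking $\nu$ to be the point mass of weight $\Gamma F(z)$ at $z$, for each $z$, we would get
$$\|p\|_\infty\ge\lambda(p)>\Gamma\max_zF(z)p(z).$$
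This contradicts Lemma 4.2. ∎

### 4.2 The Hard Massart Distribution

We now build a noisy distribution for $F$ in which both label classes look uniform to low-degree polynomials.

**Lemma 4.4 (Moment Matching).** *Under (3), there is a distribution $Q$ on pairs $(z,y)$ such that:*

1. *$\Pr[y\ne F(z)\mid z]\in[\eta-\zeta,\eta]$ for every $z$ in the support;*
2. *$\Pr[y=1]=\eta+2\epsilon$;*
3. *for both values of $y$, the conditional distribution $Q_y$ of $z$ satisfies $Q_y\equiv U$.*

*Proof.* Apply Corollary 4.3 with $\lambda=U$ to obtain $\nu\equiv U$. Define the nonnegative measure
$$\omega(z)=\begin{cases}2\epsilon\,|\nu(z)|/(1-2\eta)&\text{if }F(z)=1,\\ 2\epsilon\,|\nu(z)|/\zeta&\text{if }F(z)=-1.\end{cases}$$
By (3), $\|\omega\|_1\le n^{-k}$.

We complete $\omega$ to a marginal distribution using only negative points. Let $U'$ be uniform on the arrays with an odd number of defects in every row. It is supported on $F^{-1}(-1)$, and $U'(\chi_T)=0$ for $0<|T|<K$. In particular, the monomials of degree less than $k$ are orthonormal under $U'$. Set
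$$W(z)=U'(z)\Big(1-\sum_{|T|<k}\omega(\chi_T)\chi_T(z)\Big).$$
The sum has magnitude at most $n^k\|\omega\|_1\le1$, so $W\ge0$. Orthonormality gives $W\equiv U-\omega$. Hence $P=\omega+W$ is a probability distribution with $P\equiv U$.

Now define
$$Q(z,1)=\eta P(z)+2\epsilon\,\nu(z),\qquad Q(z,-1)=P(z)-Q(z,1).$$

- If $F(z)=1$, then $P(z)=\omega(z)$ and $2\epsilon\nu(z)=(1-2\eta)P(z)$. So $Q(z,1)=(1-\eta)P(z)$.
- If $F(z)=-1$, then $-\zeta P(z)\le2\epsilon\nu(z)\le0$. So $(\eta-\zeta)P(z)\le Q(z,1)\le\eta P(z)$.

Thus $Q$ is a distribution with property 1. Finally, $Q(\cdot,1)\equiv(\eta+2\epsilon)U$ and $Q(\cdot,-1)\equiv(1-\eta-2\epsilon)U$, which gives properties 2 and 3. ∎

### 4.3 Hiding the Rectangles

A *secret* is an array $s\in\{\pm1\}^{n\times N}$. An *address* is a pair $a=(i,\sigma)\in[N]^n\times\{\pm1\}^n$. Together they determine a point $z(a,s)\in\{\pm1\}^n$ by
$$z_j=\sigma_j\,s_{j,i_j}.$$

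Encode $a$ as a point $x\in\{0,1\}^{2nN}$ with coordinates indexed by $[n]\times[N]\times\{\pm1\}$. The $n$ coordinates $(j,i_j,\sigma_j)$ are $0$ and all others are $1$. Pad with constant coordinates up to dimension $d$. We identify $a$ with its encoding.

For each row $c$, let $R_c$ be the rectangle defined by
$$x_{(j,\,u,\,-s_{j,u})}>1/2\qquad\text{for all }j\text{ in row }c\text{ and all }u\in[N].$$
An address lies in $R_c$ exactly when row $c$ of $z(a,s)$ has no defect. So the union of $R_1,\dots,R_k$ is a monotone read-once $k$-term DNF $f_s$ with $f_s(a)=F(z(a,s))$.

Define $D_s$ by drawing $(z,y)\sim Q$, drawing $i$ uniformly and independently, and setting $\sigma_j=z_js_{j,i_j}$. By Lemma 4.4, $D_s$ is a Massart distribution for $f_s$ with flip probabilities in $[\eta-\zeta,\eta]$. Let $D_0$ have a uniform address and an independent label with $\Pr[y=1]=\eta+2\epsilon$.

**Lemma 4.5 (Concentration of Queries).** *For uniform $s$, every query $g$, and $2\le\rho\le N$,*
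$$\|\Delta_g\|_\rho^2\le(\rho/N)^k\,\mathrm{Var}_{D_0}(g).$$

*Proof.* By property 3 of Lemma 4.4, the density of $D_s$ with respect to $D_0$ is
$$2^nQ_y(z(a,s))=1+\sum_{|T|\ge k}Q_y(\chi_T)\,\chi_T(z(a,s)).$$
For nonempty $T\subseteq[n]$ and $u\in[N]^T$, let
$$e_{T,u}(a)=N^{|T|/2}\,\chi_T(\sigma)\,\mathbf 1[i_T=u].$$
Under a uniform address, these functions are orthonormal and have mean zero. They satisfy
$$\chi_T(z(a,s))=N^{-|T|/2}\sum_ue_{T,u}(a)\prod_{j\in T}s_{j,u_j}.$$
Writing $g_y=g(\cdot,y)$, we obtain
$$\Delta_g(s)=\sum_{|T|\ge k}\sum_uN^{-|T|/2}\;\mathbb E_y\big[Q_y(\chi_T)\langle g_y,e_{T,u}\rangle\big]\prod_{j\in T}s_{j,u_j}.$$
Distinct pairs $(T,u)$ give distinct monomials in $s$, and $|Q_y(\chi_T)|\le1$. By (1), Jensen's inequality and Bessel's inequality,
$$\|\Delta_g\|_\rho^2\le\Big(\frac\rho N\Big)^k\,\mathbb E_y\sum_{|T|\ge k}\sum_u\langle g_y,e_{T,u}\rangle^2\le\Big(\frac\rho N\Big)^k\,\mathbb E_y\mathrm{Var}(g_y)\le\Big(\frac\rho N\Big)^k\,\mathrm{Var}_{D_0}(g).\qquad∎$$

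### 4.4 Putting Everything Together

*Proof of Theorem 4.1.* The bounds on $m$ imply $\rho\le N$ and $e^2(\rho/N)^k\le1/(2m)$. By Lemma 4.5 and Markov's inequality for $|\Delta_g|^\rho$, the probability in (2) is at most $e^{-\rho}\le1/(3(q+1))$. Lemma 2.1 now gives a secret and a valid oracle for which, with probability at least $2/3$, the error is at least
$$\eta+2\epsilon-1/\sqrt{8m}>\eta+\epsilon.\qquad∎$$

Theorem 1.3 follows because $n=k^{O(1)}$ and $\Gamma=k^{O(k)}$.

*Proof of Corollary 1.5.* We may assume $c\ge2$ and raise $q$ and $m$ to the stated bound. Take $k=\lceil d^b\rceil$, $\zeta=\eta$ and $\epsilon=\min\{\eta,1-2\eta\}k^{-Ck}$. For large $d$, we have $m\le k^{(cC+1)k}$ and $\log q\le k^2$. Theorem 1.3 requires $m\ge(d/k^{C+2})^k$. These bounds conflict when $b<1/(cC+C+3)$. ∎

## 5 Application: Lower Bounds for Massart Weak Learners

In this section we prove Theorem 1.6. When the noise rate may approach $1/2$, the whole dual solution can be placed in the labels, so the marginal can be exactly uniform.

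**Lemma 5.1.** *Let $\beta=1/(1+2^n\Gamma)$. There is a rational-valued function $\psi$ on $\{\pm1\}^n$ with $\beta\le F\psi\le1$ everywhere and $\hat\psi(T)=0$ for all $|T|<k$.*

*Proof.* Apply Corollary 4.3 to $\lambda(z)=-F(z)2^{-n}$. The conditions on $\nu$ form a linear program with rational data, so $\nu$ may be taken rational. Put $\psi=\beta(F+2^n\nu)$. Then $F\psi=\beta(1+2^n|\nu|)\in[\beta,1]$, and $\hat\psi(T)=\beta(\nu-\lambda)(\chi_T)=0$ for $|T|<k$. ∎

### 5.1 The Uniform Distribution

**Theorem 5.2.** *Let $\alpha<\beta/2$ and $N=\lfloor d/n\rfloor$. If a $(q,m)$-algorithm with $m\ge\gamma^{-2}$ is an $(\alpha,\gamma)$-weak learner for $k$-term DNF under the uniform distribution on $\{\pm1\}^d$, then $6(q+1)m>N^k$.*

*Proof.* Assume $N\ge1$, and index $nN$ of the coordinates by $[n]\times[N]$. For uniform $s\in[N]^n$, let $x_s=(x_{j,s_j})_{j\le n}$. Under $D_s$, the point $x$ is uniform and $\mathbb E[y\mid x]=\psi(x_s)$. This is a Massart distribution for $F(x_s)$ with noise at most $1/2-\beta/2$. Under $D_0$, both $x$ and $y$ are uniform and independent.

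Given a query $g$, put $g'(x)=(g(x,1)-g(x,-1))/2$. Then $\|g'\|_2^2\le\mathrm{Var}_{D_0}(g)$. With $S_T=\{(j,s_j):j\in T\}$,
$$\Delta_g(s)=\sum_{|T|\ge k}\hat\psi(T)\,\widehat{g'}(S_T).$$
Each fixed set of coordinates can equal $S_T$ for at most one $T$, and does so with probability at most $N^{-|T|}$. Since $\|\psi\|_2\le1$, the Cauchy–Schwarz inequality and Parseval's identity give
$$\mathbb E_s\Delta_g^2\le\mathbb E_s\sum_{|T|\ge k}\widehat{g'}(S_T)^2\le N^{-k}\,\mathrm{Var}_{D_0}(g).$$
If $6(q+1)m\le N^k$, then Markov's inequality gives (2). Lemma 2.1 then forces error at least $1/2-1/\sqrt{8m}>1/2-\gamma$, a contradiction. ∎

This theorem cannot hold unless $\alpha\le2^{-\Omega(k)}$. Under the uniform distribution, terms wider than $\log_2(k/\epsilon)$ have total mass at most $\epsilon$ [Ver90]. So Algorithm 1, with the two labels exchanged, $\mathcal B$ the family of narrower terms, and $\epsilon=\alpha/10$, is a weak learner of cost $d^{O(\log(k/\alpha))}$.

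### 5.2 General Polynomial-Time Algorithms

An *equation of arity $t$ and bias $\theta$* for $v\in\{\pm1\}^N$ is a pair $(i,b)$. Here $i\in[N]^t$ is uniform and $b=\xi\prod_{l\le t}v_{i_l}$, where $\xi$ is an independent sign of mean $\theta$. In a *null* equation, $b$ is an independent uniform sign.

**Assumption 5.3 (Noisy XOR).** *There is a constant $\theta\in(0,1)$ such that, for every even $r\ge4$ and every $\delta>0$, no polynomial-time algorithm distinguishes the following two inputs with advantage $1/4$ for all large $N$:*

- *$N^{r/2-\delta}$ independent equations of arity $r$ and bias $\theta$ for a uniform $v$;*
- *the same number of null equations.*

The threshold $N^{r/2}$ is the usual conjectured one; see [FPV18, KMOW17] for evidence.

*Proof of Theorem 1.6, part 2.* Let $Z=\sum_T|\hat\psi(T)|$ and take $\alpha<\theta^2\beta/(2Z)$. Suppose a polynomial-time weak learner has $m+\gamma^{-2}\le d^{\lfloor k/2\rfloor-\delta}$, where we may assume $\delta<1$. Set $d=2nN$ and $r=n+2$. We build a distinguisher that uses $N^{r/2-\delta/3}$ equations of arity $r$.

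**Step 1: Equations of every arity.** Split the input into $n$ equal groups, and use a separate group for each $t\in\{k,\dots,n\}$. Let $h=\lceil t/2\rceil$, and sort the group into buckets by the first $r-h$ indices. From each bucket containing at least two equations, multiply the first two. The common prefix cancels, leaving an equation of arity $2h$. If $t$ is odd, keep this equation only if its last index is $1$, and delete that index.

There are $N^{r-h}\ge N^{r/2}$ buckets. So the expected number containing at least two equations is $\Omega(N^{h-2\delta/3})$. These events are pairwise negatively correlated, so their count is concentrated by Chebyshev's inequality. For odd $t$, each resulting equation is then kept independently with probability $1/N$. Thus, with probability $1-o(1)$, every $t$ receives $\Omega(N^{\lfloor k/2\rfloor-2\delta/3})$ equations. This is $\omega(m+\gamma^{-2})$.

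The selection depends only on deleted indices, and no input equation is reused. Hence the new equations are independent, with uniform indices. In the null case they are null. Otherwise they have bias $\theta^2$ for the vector $v'=v_1\cdot v$, since products of even length agree for $v$ and $v'$, and $v'_1=1$.

**Step 2: Massart examples.** To produce one example, choose $T$ with probability $|\hat\psi(T)|/Z$; necessarily $|T|\ge k$. Take an unused equation $(i_T,b)$ of arity $|T|$. Complete it to an address $a=(i,\sigma)$ by choosing the other indices and all signs uniformly. Output $a$ with the label
$$y=\mathrm{sign}(\hat\psi(T))\,\chi_T(\sigma)\,b.$$

The address is uniform and independent of $T$. In the null case, $y$ is a uniform sign independent of $a$. In the other case, for the secret $s_{j,u}=v'_u$,
$$\mathbb E[y\mid a]=\theta^2\,\psi(z(a,s))/Z.$$
This is a Massart distribution for the union of rectangles $f_s$ from Section 4.3, with noise below $1/2-\alpha$.

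**Step 3: The test.** Run the learner on $m$ examples, enforcing its time bound. Evaluate its hypothesis on $O(\gamma^{-2})$ further examples, and accept if the empirical error is at most $1/2-\gamma/2$. By Hoeffding's inequality, for large $N$ the test accepts with probability at most $0.1$ in the null case and at least $0.6$ otherwise. This contradicts Assumption 5.3. ∎
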